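\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\VV}{\mathbb{V}\mathrm{ar}}
\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\title{On the log-convexity of the variance of\\ Bernstein estimators on the simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent
\textbf{Abstract:}
The variance of a Bernstein density estimator on the $d$-dimensional simplex grows near the boundary through the factor $V_m$, the sum of the squared multinomial weights of degree $m$. The known limits of this factor as $m\to\infty$ are log-convex in every dimension. We prove that $V_m$ itself is log-convex if and only if $m\geq d$. More precisely, $(\log V_m)''\geq(\frac1{2d}-\frac1{2m})((\log V_m)')^2$ along every segment, and the constant is optimal for every pair $(m,d)$. This extends to all dimensions a theorem of Ra\c{s}a on the binomial distribution, and it strengthens his theorem when $d=1$. For $m\geq2d$, we also determine the Hessian of $\log V_m$ on the whole closed simplex, up to absolute constants. As an application, the exact variance of the differentiated Bernstein c.d.f.\ estimator under uniform sampling is log-convex if and only if $m>d$, apart from finitely many pairs $(m,d)$.}

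\section{Introduction}\label{sec:intro}

Let $\mathcal{S}_d:=\{\bb{x}\in[0,1]^d:\|\bb{x}\|_1\leq1\}$ be the unit simplex. For $\bb{x}\in\mathcal{S}_d$ and $\bb{k}\in\N_0^d\cap m\mathcal{S}_d$, put $x_0:=1-\|\bb{x}\|_1$ and $k_0:=m-\|\bb{k}\|_1$. The multinomial weights of degree $m$ are
\[
P_{\bb{k},m}(\bb{x}):=m!\prod_{j=0}^d\frac{x_j^{k_j}}{k_j!}.
\]
Given $n$ i.i.d.\ observations on $\mathcal{S}_d$ with density $f$, empirical measure $\PP_n$ and empirical c.d.f.\ $F_n$, the Bernstein c.d.f.\ and density estimators are
\begin{align*}
F_{n,m}^{\star}(\bb{x})&:=\sum_{\bb{k}\in\N_0^d\cap m\mathcal{S}_d}F_n(\bb{k}/m)P_{\bb{k},m}(\bb{x}),\\
\widetilde f_{n,m}(\bb{x})&:=m^d\sum_{\bb{k}\in\N_0^d\cap(m-1)\mathcal{S}_d}\PP_n\Big(\big(\tfrac{\bb{k}}{m},\tfrac{\bb{k}+1}{m}\big]\Big)P_{\bb{k},m-1}(\bb{x}),
\end{align*}
where $(\frac{\bb{k}}{m},\frac{\bb{k}+1}{m}]:=\prod_{i=1}^d(\frac{k_i}{m},\frac{k_i+1}{m}]$. This paper is about the \emph{variance factor}
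\begin{equation}\label{eq:V}
V_m(\bb{x}):=\sum_{\bb{k}\in\N_0^d\cap m\mathcal{S}_d}P_{\bb{k},m}^2(\bb{x}),\qquad\bb{x}\in\mathcal{S}_d.
\end{equation}
The main term in the expansion of $\VV(\widetilde f_{n,m}(\bb{x}))$ in \cite[Lemma~2]{Ouimet2022} is $n^{-1}m^df(\bb{x})V_{m-1}(\bb{x})$. If the weights are applied to uncorrelated responses of variance one, as in fixed design regression, then the variance of the fit is exactly $V_m(\bb{x})$. Also, $-\log V_m(\bb{x})$ is the R\'enyi entropy of order two of the $\mathrm{Multinomial}(m,\bb{x})$ distribution.

\section{Review of the literature and motivation}\label{sec:review}

The increase of the variance at the boundary was found by Vitale \cite{Vitale} for $d=1$ and by Tenbusch \cite{Tenbusch} for $d=2$. Leblanc \cite{Leblanc} described the boundary layer of the interval with Bessel functions. In general dimension, Ouimet treated the interior in \cite{Ouimet2021} and the boundary in \cite{Ouimet2022}. By Lemma~5 of the latter paper, if $x_i=\lambda_i/m$ for $i\in\mathcal{J}\subseteq\{1,\dots,d\}$, and the coordinates in $\mathcal{I}:=\{1,\dots,d\}\setminus\mathcal{J}$ are fixed and positive with sum less than one, then
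\begin{equation}\label{eq:profile}
\lim_{m\to\infty}m^{|\mathcal{I}|/2}V_m(\bb{x})=\Big[(4\pi)^{|\mathcal{I}|}\Big(1-\sum_{i\in\mathcal{I}}x_i\Big)\prod_{i\in\mathcal{I}}x_i\Big]^{-1/2}\prod_{i\in\mathcal{J}}e^{-2\lambda_i}I_0(2\lambda_i),
\end{equation}
where $I_0(2z)=\sum_{k\geq0}z^{2k}/k!^2$. The first factor is a product of negative powers of affine functions, and the others are Laplace transforms. So each of these limits is log-convex, whatever the dimension and the face. Our question is whether $V_m$ already has this shape for a finite $m$. In other words, is the variance factor at the midpoint of two points at most the geometric mean of its values at those points?

For $d=1$, the answer is known from approximation theory, where $V_m$ appears in the Chebyshev--Gr\"uss inequalities of Gonska, Ra\c{s}a and Rusu \cite{GRR}. Its monotonicity on each half of $[0,1]$ is due to Neuschel (see \cite{GRR}), and its convexity to Nikolov \cite{Nikolov} and to Gavrea and Ivan \cite{GI}. Ra\c{s}a \cite[Conjecture~7.1]{Rasa2014} conjectured log-convexity for binomial, Poisson and negative binomial weights. Abel, Gawronski and Neuschel \cite{AGN} settled the last two cases. Ra\c{s}a \cite{Rasa2017} settled the binomial case, and this is the result closest to ours. His proof relies on Legendre polynomials and on an ordinary differential equation for $V_m$, both specific to $d=1$. Log-convexity in the degree $m$, a different property, is proved for $d=1$ in \cite{Girjoaba}.

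Ra\c{s}a's theorem implies log-convexity for product weights on $[0,1]^d$, for all $m$ and $d$. The simplex cannot behave in the same way: $V_1=\sum_{j=0}^dx_j^2$ is not log-convex for $d\geq2$, which is the familiar lack of concavity of the R\'enyi entropy of order two. A similar failure occurs for sums of independent Bernoulli variables. Their Shannon entropy is concave in the parameters \cite{HJ}, but Wang \cite{Wang} showed that no R\'enyi order above one has this property. We know of no earlier log-convexity result for \eqref{eq:V} with $d\geq2$.

\section{Contribution, outline and notation}

\subsection{Contribution}

We show that $V_m$ is log-convex exactly when $m\geq d$. This threshold is visible neither in the limits \eqref{eq:profile} nor for product weights. It follows from a differential inequality with an optimal constant, which determines all the positive powers of $V_m$ that are convex and all the negative powers that are concave. For $d=1$ and $m\geq2$, it improves Ra\c{s}a's theorem to the concavity of $V_m^{-(m-1)/(2m)}$.

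For $m\geq2d$, we then show that the Hessian of $\log V_m$ is comparable to that of $-\sum_{j=0}^d\log(x_j+1/m)$. The constants are absolute, so the estimate covers all faces at once and allows $d$ to grow with $m$. Finally, the exact variance of a density estimator contains a subtracted squared mean, and log-convexity need not survive such a subtraction. The optimal constant lets us handle this term under uniform sampling.

The main proof writes the Hessian of $V_m$ as a Gram matrix on a torus and bounds it below by an inequality of Cram\'er--Rao type. The key point is that the corresponding information matrix can be expressed exactly through the Hessian itself.

\subsection{Outline}

Sections~\ref{sec:results.V} and~\ref{sec:results.var} contain the statements about the variance factor and the exact variance. They are proved in Sections~\ref{sec:proofs.V} and~\ref{sec:proofs.var}, with the help of three lemmas from Appendix~\ref{sec:lemmas}.

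\subsection{Notation}

A direction $\bb{v}\in\R^d$ is completed by $v_0:=-\sum_{i=1}^dv_i$. Unless stated otherwise, the indices $i,j$ run over $\{0,1,\dots,d\}$. For $\bb{x}\in\mathcal{S}_d$, we write
\[
L':=\frac{\mathrm{d}}{\mathrm{d}t}\log V_m(\bb{x}+t\bb{v})\Big|_{t=0},\qquad
L'':=\frac{\mathrm{d}^2}{\mathrm{d}t^2}\log V_m(\bb{x}+t\bb{v})\Big|_{t=0},
\]
and primes on other functions have the same meaning. These derivatives also exist on the boundary, since $V_m$ is a polynomial that is positive on $\mathcal{S}_d$. We set $V_0:=1$ and
\[
\gamma:=\frac1{2d}-\frac1{2m},\qquad\|\bb{w}\|_{\bb{x}}^2:=\sum_{j=0}^d\frac{w_j^2}{(x_j+1/m)^2},\quad\bb{w}\in\R^{d+1}.
\]
A function is called log-convex if it is positive and its logarithm is convex.

\section{Results for the variance factor $V_m$}\label{sec:results.V}

The main result holds for every degree and every dimension.

\begin{theorem}[Sharp differential inequality]\label{thm:main}
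Let $m,d\geq1$. For all $\bb{x}\in\mathcal{S}_d$ and $\bb{v}\in\R^d$,
\begin{equation}\label{eq:main}
L''\geq\Big(\frac1{2d}-\frac1{2m}\Big)(L')^2.
\end{equation}
At the vertex $\bb{x}=\bb{0}$ and in the direction $\bb{v}=(1,\dots,1)$, equality holds, with
\begin{equation}\label{eq:vertex}
L'=-2md,\qquad L''=2md(m-d).
\end{equation}
\end{theorem}

This answers the question of Section~\ref{sec:review}.

\begin{corollary}[Threshold for log-convexity]\label{cor:threshold}
Let $m,d\geq1$ and $\alpha>0$. On $\mathcal{S}_d$:
\begin{itemize}
\item[(a)] $V_m$ is log-convex if and only if $m\geq d$, and it is then strictly log-convex;
\item[(b)] $V_m^{-\alpha}$ is concave if and only if $\alpha\leq\frac1{2d}-\frac1{2m}$;
\item[(c)] $V_m^{\alpha}$ is convex if and only if $\alpha\geq\frac1{2m}-\frac1{2d}$.
\end{itemize}
\end{corollary}

\begin{remark}
By (a), the R\'enyi entropy of order two of the multinomial distribution is concave in $\bb{x}$ exactly when $m\geq d$. No order $q>2$ gives a concave entropy, for any $m$ and $d$. Indeed, as $t\downarrow0$,
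\[
\log\sum_{\bb{k}}P_{\bb{k},m}^q(t,0,\dots,0)=qm\log(1-t)+\OO(t^q)=-qmt-\tfrac12qmt^2+\mathrm{o}(t^2),
\]
which falls below its tangent at $0$. We do not treat the orders $1<q<2$.
\end{remark}

Above the threshold, the curvature of $\log V_m$ can be bounded from both sides.

\begin{theorem}[Dimension-free bounds on the Hessian]\label{thm:hessian}
Let $m\geq d\geq1$. For all $\bb{x}\in\mathcal{S}_d$ and $\bb{v}\in\R^d$,
\[
\frac15\Big(1-\frac dm\Big)\sum_{j=0}^d\frac{v_j^2}{(x_j+1/m)^2}\leq L''\leq13\sum_{j=0}^d\frac{v_j^2}{(x_j+1/m)^2}.
\]
\end{theorem}

The factor $1-d/m$ has the right order, because \eqref{eq:vertex} gives a point and a direction where $L''\leq2(1-d/m)\|\bb{v}\|_{\bb{x}}^2$. The constants $1/5$ and $13$ have not been optimized.

\section{Results for the exact variance of a density estimator}\label{sec:results.var}

For $d\geq2$, the facet $\|\bb{x}\|_1=1$ cuts some of the cubes used by $\widetilde f_{n,m}$. We therefore consider the estimator of degree $m$ obtained by differentiating the c.d.f.\ estimator:
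\[
f_{n,m}^{\star}:=\frac{\partial^d}{\partial x_1\cdots\partial x_d}F_{n,m+d}^{\star}.
\]
It only uses cubes contained in $\mathcal{S}_d$; see \eqref{eq:fstar}. For $d=1$, it is Vitale's estimator $\widetilde f_{n,m+1}$.

\begin{theorem}[Log-convexity of the exact variance]\label{thm:variance}
Let $n,m,d\geq1$, and assume that the observations are uniform on $\mathcal{S}_d$.
\begin{itemize}
\item[(a)] If $m\leq d$, then $\bb{x}\mapsto\VV(f_{n,m}^{\star}(\bb{x}))$ is not log-convex on $\mathcal{S}_d$.
\item[(b)] If $m>d$ and $\max\{d,m/d\}\geq50$, then it is log-convex on $\mathcal{S}_d$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:exception}
Finitely many pairs $(m,d)$ are left out, and we do not classify them. Some restriction is needed in (b), since log-convexity fails for $(m,d)=(2,1)$.
\end{remark}

\section{Proof of the results for the variance factor $V_m$}\label{sec:proofs.V}

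\subsection{Two representations of the Hessian}\label{sec:setup}

By continuity, it suffices to prove the inequalities of Theorems~\ref{thm:main} and~\ref{thm:hessian} when $x_0,\dots,x_d>0$. Fix such a point. Here and in the appendix, vectors include their coordinate of index $0$, so $\sum_jx_j=1$ and $\sum_jv_j=0$. Let $\Lambda_m:=\{\bb{k}\in\N_0^{d+1}:\sum_jk_j=m\}$. We view
\[
V_m(\bb{x})=m!^2\sum_{\bb{k}\in\Lambda_m}\prod_j\frac{x_j^{2k_j}}{k_j!^2}
\]
as a homogeneous polynomial of degree $2m$ in $d+1$ variables, with partial derivatives $\partial_j$.

\medskip\noindent\emph{The discrete representation.}
Let $\bb{K}$ be a random element of $\Lambda_m$ with $\PP(\bb{K}=\bb{k})=P_{\bb{k},m}^2(\bb{x})/V_m(\bb{x})$, and define
\[
\mu_j:=\EE[K_j],\quad\tau_j:=\sqrt{\EE[K_j^2]},\quad r_j:=\frac{\mu_j}{\tau_j}\in(0,1],\quad s_j:=\frac{\mu_j}{2\tau_j^2},\quad\varphi_j:=\frac{\VV(K_j)}{\mu_j}.
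\]
Lemma~\ref{lem:moments} gives $\varphi_j\leq1-\mu_j/m$. Since $\sum_j\mu_j=m$, we get
\begin{equation}\label{eq:phi}
0\leq\varphi_j\leq1,\qquad\sum_j\varphi_j\leq d.
\end{equation}
Put $R:=m(V_{m-1}(\bb{x})/V_m(\bb{x}))^{1/2}$. Shifting $k_j$ by one in the sum that defines $\EE[K_j^2]$ shows that $\tau_j=Rx_j$. Hence $R=\sum_j\tau_j$, and \eqref{eq:phi} yields
\begin{equation}\label{eq:delta}
\delta:=R-m=\sum_j(\tau_j-\mu_j)=\sum_j\frac{r_j\varphi_j}{1+r_j}\in[0,d/2].
\end{equation}
Termwise differentiation gives
\begin{equation}\label{eq:derivatives}
\frac{\partial_jV_m}{V_m}=\frac{2\mu_j}{x_j}=2Rr_j,\qquad
\frac{\partial_i\partial_jV_m}{V_m}=\frac{4\EE[K_iK_j]-2\mu_j\ind_{\{i=j\}}}{x_ix_j}.
\end{equation}

\medskip\noindent\emph{The representation on the torus.}
Let $\theta_0,\dots,\theta_d$ be independent and uniform on $[0,2\pi)$, and put $Y_j:=\cos\theta_j$ and $T:=\sum_jx_jY_j$. The odd moments of $Y_j$ vanish and $\EE[Y_j^{2k}]=4^{-k}\binom{2k}{k}$, so the multinomial theorem gives
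\begin{equation}\label{eq:torus}
\EE[T^{2m}]=4^{-m}\binom{2m}{m}V_m(\bb{x}).
\end{equation}
This is a form of the classical formula for the even moments of a planar random walk; see, e.g., \cite{BNSW} for equal steps. For a function $g$ of the angles, write
\[
\langle g\rangle:=\frac{\EE[T^{2m-2}g]}{\EE[T^{2m-2}]}.
\]
This is an expectation under a probability measure, because $2m-2$ is even. Differentiating \eqref{eq:torus} twice, and using \eqref{eq:torus} again with $m-1$, we find
\begin{equation}\label{eq:gram}
\frac{\partial_i\partial_jV_m}{V_m}=4R^2\langle Y_iY_j\rangle.
\end{equation}
A comparison with \eqref{eq:derivatives} shows that
\begin{equation}\label{eq:dictionary}
\langle Y_j^2\rangle=1-s_j,\qquad\langle Y_iY_j\rangle=\frac{\EE[K_iK_j]}{\tau_i\tau_j}\quad(i\neq j).
\end{equation}
Since $1-2s_j=\EE[K_j(K_j-1)]/\tau_j^2$, Lemma~\ref{lem:moments} now reads
\begin{equation}\label{eq:entries}
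1-2s_j\leq\frac{m-1}{m}\,r_j^2,\qquad0\leq\langle Y_iY_j\rangle\leq r_ir_j\quad(i\neq j).
\end{equation}

\medskip\noindent\emph{Removal of the radial direction.}
Define
\[
\widetilde{\bb{v}}:=\bb{v}-\frac{L'}{2m}\,\bb{x},\qquad A:=L''+\frac{(L')^2}{2m}.
\]
Let $H$ be the matrix in \eqref{eq:gram}. Then $\bb{v}^{\top}H\bb{v}=L''+(L')^2$. Euler's identity gives $\bb{x}^{\top}H\bb{v}=(2m-1)L'$ and $\bb{x}^{\top}H\bb{x}=2m(2m-1)$. Therefore
\begin{equation}\label{eq:A}
A=\widetilde{\bb{v}}^{\top}H\widetilde{\bb{v}}=4R^2\big\langle(\widetilde{\bb{v}}\cdot\bb{Y})^2\big\rangle.
\end{equation}
Euler's identity also gives $\sum_j\widetilde v_j\partial_jV_m=0$, that is, $\sum_jr_j\widetilde v_j=0$. Consequently,
\begin{equation}\label{eq:pairing}
\sum_j(1-r_j)\widetilde v_j=\sum_j\widetilde v_j=-\frac{L'}{2m}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

The inequality \eqref{eq:main} is the same as
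\begin{equation}\label{eq:goal}
A\geq\frac{(L')^2}{2d}.
\end{equation}

First let $m=1$. Then $\langle Y_iY_j\rangle=\frac12\ind_{\{i=j\}}$ and $R\geq1$, so $A\geq2\sum_j\widetilde v_j^2$. Also $r_j=\sqrt{\mu_j}\geq\mu_j$, so $\sum_j(1-r_j)^2\leq\sum_j(1-\mu_j)=d$. The Cauchy--Schwarz inequality in \eqref{eq:pairing} gives $(L')^2/4\leq dA/2$, which is \eqref{eq:goal}.

Now let $m\geq2$, and let $D_0,\dots,D_d$ be the functions of Lemma~\ref{lem:information}. Note that
\begin{equation}\label{eq:ratio}
\frac{(2m-1)(m-1)}{m(2m-3)}=1+\frac1{m(2m-3)}.
\end{equation}
Lemma~\ref{lem:information}, \eqref{eq:entries} and $3/(2m)\leq1$ therefore imply
\[
\langle D_j^2\rangle\leq\frac{1+3r_j^2}{2}+\frac{r_j^2}{2m-3},\qquad\langle D_iD_j\rangle\leq\frac{r_ir_j}{2m-3}\quad(i\neq j).
\]
So, for every $\bb{w}$ with nonnegative coordinates,
\begin{equation}\label{eq:wD}
\big\langle(\bb{w}\cdot\bb{D})^2\big\rangle\leq\sum_j\frac{1+3r_j^2}{2}\,w_j^2+\frac1{2m-3}\Big(\sum_jr_jw_j\Big)^2.
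\end{equation}
We choose
\[
w_j:=\frac{1-r_j}{s_j}=\frac{2\varphi_j}{1+r_j},
\]
where the equality comes from $1-r_j^2=2s_j\varphi_j$. Since $1+3r^2\leq(1+r)^2$ for $r\in[0,1]$, the first sum in \eqref{eq:wD} is at most $2\sum_j\varphi_j^2$, and this is at most $2d$ by \eqref{eq:phi}. By \eqref{eq:delta}, we have $\sum_jr_jw_j=2\delta\leq d$. Using $2m-3\geq m/2$, we obtain
\begin{equation}\label{eq:key}
\big\langle(\bb{w}\cdot\bb{D})^2\big\rangle\leq2d+\frac{2d\delta}{2m-3}\leq2d\Big(1+\frac{2\delta}{m}\Big)\leq2d\Big(1+\frac{\delta}{m}\Big)^2=\frac{2dR^2}{m^2}.
\end{equation}
On the other hand, Lemma~\ref{lem:information} and \eqref{eq:pairing} give
\[
\big\langle(\widetilde{\bb{v}}\cdot\bb{Y})(\bb{w}\cdot\bb{D})\big\rangle=\sum_js_jw_j\widetilde v_j=-\frac{L'}{2m}.
\]
By the Cauchy--Schwarz inequality, \eqref{eq:A} and \eqref{eq:key},
\[
\frac{(L')^2}{4m^2}\leq\frac{A}{4R^2}\cdot\frac{2dR^2}{m^2}.
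\]
This is \eqref{eq:goal}.

Finally, on the line $x_0=1-dt$, $x_1=\dots=x_d=t$, we have
\[
V_m=(1-dt)^{2m}+dm^2t^2(1-dt)^{2m-2}+\OO(t^4).
\]
Thus $\log V_m=-2mdt+md(m-d)t^2+\OO(t^3)$. This proves \eqref{eq:vertex}, and these values give equality in \eqref{eq:main}. \qed

\subsection{Proof of Corollary~\ref{cor:threshold}}

For every real $\beta$, we have $(V_m^{\beta})''=\beta V_m^{\beta}\{L''+\beta(L')^2\}$. The conditions in (a), (b) and (c) are thus sufficient by \eqref{eq:main}. They are necessary because the direction in \eqref{eq:vertex} points into $\mathcal{S}_d$, and there $L''=\gamma(L')^2$ with $L'\neq0$.

If $m\geq d$ and $\log V_m$ were not strictly convex, it would be affine on a segment with some direction $\bb{v}\neq\bb{0}$. The polynomial $t\mapsto V_m(\bb{x}+t\bb{v})$ would agree with an exponential on an interval, so it would be constant. But its coefficient of $t^{2m}$ is at least $\sum_jv_j^{2m}>0$. \qed

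\subsection{Proof of Theorem~\ref{thm:hessian}}

\emph{Lower bound.}
The case $m=d$ is contained in Theorem~\ref{thm:main}, so assume $m>d$. Then $m\geq2$. Put $q_j:=1-2s_j$, so that $q_j\leq(m-1)/m$ by \eqref{eq:entries}. Since $\sum_{i\neq j}\EE[K_iK_j]=m\mu_j-\tau_j^2=\tau_j^2(m-1-mq_j)$, Lemma~\ref{lem:information}, \eqref{eq:dictionary} and \eqref{eq:ratio} give
\[
\sum_i\langle D_iD_j\rangle\frac{\tau_i}{\tau_j}=\frac12+\frac{m-1+(2m-\frac32)q_j}{2m-3}\leq2+\frac{3}{2m(2m-3)}\leq3.
\]
The entries $\langle D_iD_j\rangle$ are nonnegative, and $2w_iw_j\leq w_i^2\tau_j/\tau_i+w_j^2\tau_i/\tau_j$. Hence
\[
\big\langle(\bb{w}\cdot\bb{D})^2\big\rangle\leq3\sum_jw_j^2\qquad\text{for all }\bb{w}\in\R^{d+1}.
\]
Take $w_j:=s_j\widetilde v_j$. Then $\langle(\widetilde{\bb{v}}\cdot\bb{Y})(\bb{w}\cdot\bb{D})\rangle=\sum_jw_j^2$, and the Cauchy--Schwarz inequality gives $\langle(\widetilde{\bb{v}}\cdot\bb{Y})^2\rangle\geq\frac13\sum_js_j^2\widetilde v_j^2$. Moreover,
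\[
2Rs_j=\frac{R}{\mu_j+\varphi_j}\geq\frac{R}{Rx_j+1}\geq\frac1{x_j+1/m}.
\]
By \eqref{eq:A}, it follows that $\|\widetilde{\bb{v}}\|_{\bb{x}}^2\leq3A$. Next, $(x_j+1/m)^2\geq4x_j/m$ implies $\|\bb{x}\|_{\bb{x}}^2\leq m/4$. Together with \eqref{eq:goal}, these bounds give
\[
\|\bb{v}\|_{\bb{x}}\leq\|\widetilde{\bb{v}}\|_{\bb{x}}+\frac{|L'|}{2m}\|\bb{x}\|_{\bb{x}}\leq\Big(\sqrt3+\frac14\sqrt{\frac{2d}{m}}\Big)\sqrt A\leq\sqrt{5A}.
\]
Using \eqref{eq:goal} once more, we get $L''=A-(L')^2/(2m)\geq(1-d/m)A$, and the lower bound follows.

\medskip\noindent\emph{Upper bound.}
Put $a_j:=v_j/x_j$. By \eqref{eq:derivatives} and Lemma~\ref{lem:BL},
\[
L''=4\VV(\bb{a}\cdot\bb{K})-2\sum_ja_j^2\mu_j\leq\sum_ja_j^2\,\EE\Big[\frac{2K_j}{2K_j-1}\Big]\leq2\sum_ja_j^2\,\PP(K_j\geq1).
\]
Since $\PP(K_j\geq1)\leq\min\{1,\tau_j^2\}$ and $\tau_j=Rx_j$, we get $L''\leq2\sum_jv_j^2\min\{1/x_j,R\}^2$. By \eqref{eq:delta} and $m\geq d$,
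\[
(x_j+1/m)\min\{1/x_j,R\}\leq1+R/m\leq5/2.
\]
Thus $L''\leq\frac{25}{2}\|\bb{v}\|_{\bb{x}}^2$. \qed

\section{Proof of the results for the exact variance}\label{sec:proofs.var}

\subsection{Proof of Theorem~\ref{thm:variance}}

A partial derivative of a Bernstein polynomial of degree $N$ is $N$ times the Bernstein polynomial of degree $N-1$ whose coefficients are the forward differences in that coordinate. Applying this once in each coordinate, we get
\begin{equation}\label{eq:fstar}
f_{n,m}^{\star}(\bb{x})=\frac{(m+d)!}{m!}\sum_{\bb{k}\in\N_0^d\cap m\mathcal{S}_d}\PP_n\Big(\big(\tfrac{\bb{k}}{m+d},\tfrac{\bb{k}+1}{m+d}\big]\Big)P_{\bb{k},m}(\bb{x}).
\end{equation}
The cubes are disjoint and lie in $\mathcal{S}_d$. Each has probability $\varepsilon:=d!/(m+d)^d\in(0,1)$, so
\[
\VV(f_{n,m}^{\star}(\bb{x}))=\frac{\varepsilon}{n}\Big(\frac{(m+d)!}{m!}\Big)^2\big(V_m(\bb{x})-\varepsilon\big).
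\]
This function is log-convex if and only if, at all points and in all directions,
\begin{equation}\label{eq:criterion}
V_m>\varepsilon\qquad\text{and}\qquad(V_m-\varepsilon)V_m''\geq(V_m')^2.
\end{equation}
Theorem~\ref{thm:main} says that $V_mV_m''\geq(1+\gamma)(V_m')^2$. In the case \eqref{eq:vertex}, this is an equality with $V_m=1$ and $V_m'\neq0$. Hence \eqref{eq:criterion} requires $(1-\varepsilon)(1+\gamma)\geq1$. This fails when $\gamma\leq0$, which proves (a). It also fails for $(m,d)=(2,1)$, where the product is $5/6$, as claimed in Remark~\ref{rem:exception}.

For (b), let $\rho:=m/d>1$. By Theorem~\ref{thm:main}, \eqref{eq:criterion} holds as soon as
\begin{equation}\label{eq:sufficient}
\frac{V_m(\bb{x})}{\varepsilon}\geq1+\frac1\gamma=1+\frac{2d\rho}{\rho-1}\qquad\text{for all }\bb{x}\in\mathcal{S}_d.
\end{equation}
We bound $V_m$ below by a standard entropy argument. Let $\bb{\xi}\sim\mathrm{Multinomial}(m,\bb{x})$, and let $\mathsf{H}$ denote the Shannon entropy. Jensen's inequality and subadditivity give
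\[
\log V_m(\bb{x})=\log\EE[P_{\bb{\xi},m}(\bb{x})]\geq-\mathsf{H}(\bb{\xi})\geq-\sum_{i=1}^d\mathsf{H}(\xi_i).
\]
Now $\mathsf{H}(\xi_i)$ is the differential entropy of $\xi_i+U$, where $U$ is uniform on $(0,1)$ and independent of $\xi_i$. It is therefore at most the entropy of a Gaussian law with the variance of $\xi_i+U$, and so
\begin{equation}\label{eq:entropy}
V_m(\bb{x})\geq\prod_{i=1}^d\Big\{2\pi e\Big(mx_i(1-x_i)+\frac1{12}\Big)\Big\}^{-1/2}.
\end{equation}
By the inequality of arithmetic and geometric means,
\[
\frac{V_m(\bb{x})}{\varepsilon}\geq\frac{d^d}{d!}\,b(\rho)^d,\qquad b(\rho):=\frac{1+\rho}{\sqrt{2\pi e(\rho+1/12)}}.
\]
The function $b$ increases on $[1,\infty)$, with $e\,b(1)>1.26$ and $b(50)>1.7$.

Suppose that $d\geq50$. Since $m\geq d+1$, the right-hand side of \eqref{eq:sufficient} is at most $1+2d(d+1)$. As $d!\leq e\sqrt d\,(d/e)^d$, it is enough to check that
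\[
1.26^d\geq e\sqrt d\,\big(1+2d(d+1)\big).
\]
At $d=50$, the left side exceeds $10^5$ and the right side does not. Each further step in $d$ multiplies the right side by at most $(1+1/d)^{5/2}<1.26$. So the inequality holds for all $d\geq50$.

Suppose next that $\rho\geq50$. The right-hand side of \eqref{eq:sufficient} is then at most $1+2.05d$. For $d\geq2$, the bound $d^d/d!\geq2^{d-1}$ gives $V_m/\varepsilon\geq3.4^d/2\geq1+2.05d$. For $d=1$, we use $x_1(1-x_1)\leq1/4$ in \eqref{eq:entropy} and get $V_m/\varepsilon\geq\sqrt{2(m+1)/(\pi e)}>3.05$. This proves (b). \qed

\appendix

\section{Technical lemmas}\label{sec:lemmas}

We keep the definitions of Section~\ref{sec:setup}. Put $y_j:=x_j^2$ and $\omega(\bb{k}):=\prod_jy_j^{k_j}/k_j!^2$, so that the law of $\bb{K}$ is proportional to $\omega$ on $\Lambda_m$.

The first lemma is an instance of the well-known negative dependence of Bernoulli variables conditioned on their sum. It uses two classical facts about the elementary symmetric polynomials $E_m$ in positive variables: Newton's inequality in the weak form $E_{m-1}^2\geq E_mE_{m-2}$, and the concavity of $E_m^{1/m}$, due to Marcus and Lopes \cite{ML}.

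\begin{lemma}[Second moments]\label{lem:moments}
For $m\geq1$ and $i\neq j$,
\[
\EE[K_iK_j]\leq\mu_i\mu_j,\qquad\EE[K_j(K_j-1)]\leq\frac{m-1}{m}\,\mu_j^2.
\]
\end{lemma}

\begin{proof}
Both left-hand sides vanish for $m=1$, so let $m\geq2$. Put $Z(\bb{y}):=\sum_{\bb{k}\in\Lambda_m}\omega(\bb{k})$, and denote derivatives in $\bb{y}$ by subscripts. The claims are
\begin{equation}\label{eq:Z}
ZZ_{ij}\leq Z_iZ_j,\qquad ZZ_{jj}\leq\frac{m-1}{m}Z_j^2.
\end{equation}
The product formula for the Bessel function $J_0$ \cite[\S15.41]{Watson} gives $\sum_{k\geq0}z^k/k!^2=\prod_{l\geq1}(1+c_lz)$, locally uniformly in $z\in\mathbb{C}$, with all $c_l>0$. Now $Z$ is the coefficient of $t^m$ in $\prod_j\sum_k(ty_j)^k/k!^2$. It is therefore the coefficientwise limit, as $N\to\infty$, of the polynomials
\[
Z^{(N)}(\bb{y}):=E_m\big((c_ly_j)_{1\leq l\leq N,\ 0\leq j\leq d}\big).
\]
It suffices to prove \eqref{eq:Z} for $Z^{(N)}$ with $N\geq m$. The second inequality expresses the concavity of $(Z^{(N)})^{1/m}$ in $y_j$. For the first, let $z_a,z_b$ be two distinct variables of $E_m(\bb{z})$, and let $\bb{z}'$ list the others. Then
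\[
\frac{\partial E_m}{\partial z_a}\frac{\partial E_m}{\partial z_b}-E_m\frac{\partial^2E_m}{\partial z_a\partial z_b}=E_{m-1}(\bb{z}')^2-E_m(\bb{z}')E_{m-2}(\bb{z}')\geq0.
\]
Take $a=(l,i)$ and $b=(l',j)$, multiply by $c_lc_{l'}$, and sum over $l$ and $l'$.
\end{proof}

The second lemma computes the information matrix used in Theorems~\ref{thm:main} and~\ref{thm:hessian}. The function $D_j$ is the divergence of the vector field $\sin\theta_j\,\partial/\partial\theta_j$ with respect to the weight $T^{2m-2}$.

\begin{lemma}[Information matrix]\label{lem:information}
Let $m\geq2$ and $D_j:=Y_j-(2m-2)x_j\sin^2\theta_j/T$. Then $\langle Y_iD_j\rangle=s_j\ind_{\{i=j\}}$, and
\[
\langle D_j^2\rangle=\frac12+\frac{3(2m-1)}{2(2m-3)}(1-2s_j),\qquad\langle D_iD_j\rangle=\frac{\langle Y_iY_j\rangle}{2m-3}\quad(i\neq j).
\]
\end{lemma}

\begin{proof}
Write $p:=2m-2$ and $Q_j:=px_j\sin^2\theta_j/T=Y_j-D_j$. Since $p\geq2$, every integrand below is a trigonometric polynomial once the weight $T^p$ is included. We may thus integrate by parts on the torus. From $T^pD_j=\frac{\partial}{\partial\theta_j}(T^p\sin\theta_j)$ and \eqref{eq:dictionary}, we get
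\[
\langle Y_iD_j\rangle=\langle\sin^2\theta_j\rangle\ind_{\{i=j\}}=s_j\ind_{\{i=j\}}.
\]
In particular, $\langle Y_iQ_j\rangle=\langle Y_iY_j\rangle-s_j\ind_{\{i=j\}}$. Next, $\frac{\partial}{\partial\theta_i}T^{p-1}=-(p-1)x_iT^{p-2}\sin\theta_i$, so
\begin{align*}
(p-1)x_i\,\EE\big[T^{p-2}\sin^2\theta_i\sin^2\theta_j\big]
&=\EE\Big[T^{p-1}\frac{\partial}{\partial\theta_i}\big(\sin\theta_i\sin^2\theta_j\big)\Big]\\
&=(1+2\cdot\ind_{\{i=j\}})\,\EE\big[T^{p-1}Y_i\sin^2\theta_j\big].
\end{align*}
This says that $\langle Q_iQ_j\rangle=\frac{p}{p-1}(1+2\cdot\ind_{\{i=j\}})\langle Y_iQ_j\rangle$. For $i\neq j$, it follows that
\[
\langle D_iD_j\rangle=\Big(1-2+\frac p{p-1}\Big)\langle Y_iY_j\rangle=\frac{\langle Y_iY_j\rangle}{p-1}.
\]
On the diagonal, $\langle Y_jQ_j\rangle=1-2s_j$, and therefore
\[
\langle D_j^2\rangle=1-s_j+\Big(\frac{3p}{p-1}-2\Big)(1-2s_j)=\frac12+\frac{3(p+1)}{2(p-1)}(1-2s_j).\qedhere
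\]
\end{proof}

The last lemma, needed only for the upper bound in Theorem~\ref{thm:hessian}, is a discrete analogue of the Brascamp--Lieb variance inequality \cite{BL}. Its proof adapts the Bochner method that Boudou, Caputo, Dai Pra and Posta \cite{BCDP} developed for spectral gaps of particle systems.

\begin{lemma}[Variance of linear statistics]\label{lem:BL}
For $m\geq1$ and $\bb{a}\in\R^{d+1}$,
\[
\VV(\bb{a}\cdot\bb{K})\leq\sum_ja_j^2\,\EE\Big[\frac{K_j^2}{2K_j-1}\Big].
\]
\end{lemma}

\begin{proof}
Let $\bb{e}_0,\dots,\bb{e}_d$ be the standard basis. We use throughout the identity
\begin{equation}\label{eq:shift}
(\ell_j+1)^2\,\omega(\bb{\ell}+\bb{e}_j)=y_j\,\omega(\bb{\ell}).
\end{equation}
For $g,h:\Lambda_m\to\R$, let $(g,h):=\sum_{\bb{k}\in\Lambda_m}\omega(\bb{k})g(\bb{k})h(\bb{k})$. For $\bb{\ell}\in\Lambda_{m-1}$ and $\bb{k}\in\Lambda_m$, define
\[
\nabla_jg(\bb{\ell}):=g(\bb{\ell}+\bb{e}_j)-\frac{\sum_iy_i\,g(\bb{\ell}+\bb{e}_i)}{\sum_iy_i},\qquad
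\mathcal{L}g(\bb{k}):=\sum_{j:\,k_j\geq1}k_j^2\,\nabla_jg(\bb{k}-\bb{e}_j).
\]
By \eqref{eq:shift} and $\sum_jy_j\nabla_jg(\bb{\ell})=0$,
\begin{equation}\label{eq:dirichlet}
(h,\mathcal{L}g)=\sum_{\bb{\ell},j}\omega(\bb{\ell})y_j\,h(\bb{\ell}+\bb{e}_j)\nabla_jg(\bb{\ell})=\sum_{\bb{\ell},j}\omega(\bb{\ell})y_j\,\nabla_jh(\bb{\ell})\nabla_jg(\bb{\ell}).
\end{equation}
So $\mathcal{L}$ is symmetric. Its kernel consists of the constants, because the moves $\bb{\ell}+\bb{e}_i\to\bb{\ell}+\bb{e}_j$ connect $\Lambda_m$. The function $h(\bb{k}):=\bb{a}\cdot(\bb{k}-\bb{\mu})$ is orthogonal to the constants, so $h=\mathcal{L}g$ for some $g$. Since $h(\bb{\ell}+\bb{e}_j)-a_j$ does not depend on $j$, \eqref{eq:dirichlet} gives
\begin{equation}\label{eq:first}
(h,h)=\sum_{\bb{\ell},j}\omega(\bb{\ell})y_j\,a_j\nabla_jg(\bb{\ell}).
\end{equation}
We can also insert
\[
h(\bb{\ell}+\bb{e}_j)=\mathcal{L}g(\bb{\ell}+\bb{e}_j)=(2\ell_j+1)\nabla_jg(\bb{\ell})+\sum_{i:\,\ell_i\geq1}\ell_i^2\,\nabla_ig(\bb{\ell}-\bb{e}_i+\bb{e}_j)
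\]
into \eqref{eq:dirichlet}. Writing $\bb{\ell}=\bb{u}+\bb{e}_i$ in the last sum and using \eqref{eq:shift}, we obtain
\begin{equation}\label{eq:bochner}
\begin{aligned}
(h,h)&=\sum_{\bb{\ell},j}\omega(\bb{\ell})y_j(2\ell_j+1)\big(\nabla_jg(\bb{\ell})\big)^2\\
&\quad+\sum_{\bb{u}\in\Lambda_{m-2}}\omega(\bb{u})\sum_{i,j}y_iy_j\,\nabla_jg(\bb{u}+\bb{e}_i)\nabla_ig(\bb{u}+\bb{e}_j),
\end{aligned}
\end{equation}
where the second line is absent for $m=1$.

Fix $\bb{u}$. Let $G$ be the symmetric matrix with entries $g(\bb{u}+\bb{e}_i+\bb{e}_j)$, and let $\Gamma:=\mathrm{diag}(\bb{y})-\bb{y}\bb{y}^{\top}/\sum_iy_i$, which is positive semidefinite. Then $(G\Gamma)_{ij}=y_j\nabla_jg(\bb{u}+\bb{e}_i)$. The inner sum on the second line of \eqref{eq:bochner} thus equals
\[
\mathrm{tr}\big((G\Gamma)^2\big)=\mathrm{tr}\big((\Gamma^{1/2}G\Gamma^{1/2})^2\big)\geq0.
\]
Hence the sum on the first line of \eqref{eq:bochner} is at most $(h,h)$. The Cauchy--Schwarz inequality in \eqref{eq:first}, followed by \eqref{eq:shift}, now gives
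\[
(h,h)\leq\sum_{\bb{\ell},j}\omega(\bb{\ell})\frac{y_ja_j^2}{2\ell_j+1}=\sum_ja_j^2\sum_{\bb{k}\in\Lambda_m}\omega(\bb{k})\frac{k_j^2}{2k_j-1}.
\]
Dividing by $\sum_{\bb{k}\in\Lambda_m}\omega(\bb{k})$ proves the lemma.
\end{proof}

\end{document}
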